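# Optimal Investment and Technology Diffusion in a Vintage Capital Model: an Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main results of Barucci and Gozzi (1996) on optimal investment with vintage capital. The setting is theirs: linear revenue, time-independent coefficients, and quadratic adjustment costs with a coefficient bounded away from zero. Fubini's theorem and the completion of a square show that the profit of a policy is a constant minus its squared distance from one explicit policy. This identity gives the optimal control, the exact condition for a continuous optimum to exist, and the value function. The optimality conditions and the long run equilibrium follow directly. When optimal investment is nonincreasing over positive vintages, one monotone function shows that the equilibrium stock is nonincreasing or single-peaked. No semigroup theory, weak compactness or verification theorem is used. Some auxiliary assertions of the original paper are corrected.

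**Key words:** Vintage Capital, Investment, Boundary Control, Technology Diffusion.

**Classifications:** (JEL) C61, E22; (AMS) 49K20, 49N10.

## 1 Introduction

In this paper we solve by elementary means the capital accumulation problem of [Barucci and Gozzi, 1996], hereafter [BG]. A firm buys capital goods of every vintage, earns a revenue linear in its stock, and pays quadratic adjustment costs. New goods carry an additional innovation cost. The stock obeys a transport equation, controlled both in the interior and at the boundary.

The main result of [BG] concerns time-independent coefficients and has three parts.

- There is a unique optimal policy, and it is constant in time. Among policies continuous in the vintage, an optimum exists exactly when a compatibility condition holds (their Proposition 4.5 and the discussion after it).
- The optimum satisfies a maximum principle. The Hamiltonian system has one solution satisfying transversality, and one stationary point (their Theorems 5.1 and 5.2).
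- If optimal investment is nonincreasing over positive vintages, the stationary stock is nonincreasing or single-peaked (their Proposition 6.3). The second case is the *diffusion* of a new technology.

We prove the three parts as Theorems 4.1, 5.1 and 6.1, under Assumption 2.1, which is weaker than their hypotheses. A few details of the printed statements cannot be kept. In particular, the stationary stock need not be positive. The Appendix lists the corrections and gives a counterexample. We do not treat the two special models of their Sections 8 and 9.

The proof in [BG] constructs a semigroup, its adjoint and their resolvents, and lifts the boundary datum into the state equation. It then rewrites the profit and maximizes the integrand using weak upper semicontinuity and coercivity. The model was developed in [Barucci and Gozzi, 1998, Barucci and Gozzi, 2001, Feichtinger et al., 2006]; for the content of these three papers we rely on the accounts in the works cited next. Later treatments allow concave revenue and use more theory. They extend the state space, and apply dynamic programming [Faggian and Gozzi, 2008] or subdifferential calculus [Faggian, 2007, Faggian et al., 2019]. See [Fabbri et al., 2025] for a survey.

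Our proof is simpler in three respects. First, three linear substitutions in an ordinary integral replace all the operator theory. Tonelli's theorem justifies them, so we need no regularity of the control and no estimate of the state at infinity. Second, one algebraic identity gives existence, uniqueness, the value and the maximum condition together. Third, an integrating factor replaces the case analysis of maximum points in the diffusion result, and removes the hypothesis that the stock is nonnegative.

The individual devices are known. The discounted return $\bar\alpha$, the exchange of integrals that produces it, and the approximation of the optimum near $s=0$ are due to [BG]. The exchange is developed as a general method in [Boucekkine et al., 2025]. Integration along characteristics is classical for age-structured equations [Webb, 1985], as is completing the square in linear-quadratic control. Controls with an independent boundary component and discounted integrability appear in [Faggian, 2007], and Theorem 4.3 there contains the limit argument by which we identify the costate. Our contribution is to reduce the whole proof to these devices.

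Sections 2 and 3 set up the model and its state equation. Section 4 solves the optimization problem, Section 5 derives the optimality conditions and the equilibrium, and Section 6 proves diffusion. The Appendix only compares our statements with those of [BG]; the proofs do not depend on it.

## 2 The Model

Fix $\lambda,\mu,\rho,\beta_0>0$ and $\bar s\in(0,+\infty]$, and put $I=(0,\bar s)$. The stock $k(t,s)$ of vintage $s$ at time $t$ responds to investment $u(t,s)$ through

$$
k_t+\lambda k_s+\mu k=u,\qquad k(t,0)=u(t,0),\qquad k(0,s)=k_0(s). \tag{1}
$$

The firm maximizes

$$
J(k_0;u)=\int_0^\infty e^{-\rho t}\Big[\int_I\big(\alpha k-qu-\beta u^2\big)\,ds-\beta_0u(t,0)^2\Big]dt, \tag{2}
$$

where the productivity $\alpha$, the price $q$ and the adjustment cost $\beta$ depend only on $s$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2=L^2(I)$. The space $H^1$ consists of the locally absolutely continuous $f$ on $[0,\bar s)$ with $f,f'\in L^2$. The following is assumed throughout.

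**Assumption 2.1** *We have $k_0\in L^2$. The functions $\alpha\in L^2$ and $q\in H^1$ are nonnegative. The function $\beta$ is bounded and Lipschitz, and $\beta\ge\epsilon>0$.*

A *profile* is a square integrable Borel function $f$ on $[0,\bar s)$, with the value $f(0)$ retained as part of the data. For a profile $f$ and a Borel function $u(t,s)$, set

$$
C(f)=\beta_0f(0)^2+\int_I\beta f^2\,ds,\qquad N(u)=\int_0^\infty e^{-\rho t}C(u(t,\cdot))\,dt .
$$

The set of controls is $\mathcal W=\{u:N(u)<\infty\}$. Two controls are identified when $N(u-\tilde u)=0$. Every profile is also regarded as a time-independent control.

## 3 The state equation

We extend all functions by zero to negative times and to vintages outside $[0,\bar s)$. On each line $s-\lambda t=\text{const}$, equation (1) is the scalar equation $\dot k=u-\mu k$, starting either at $t=0$ or at $s=0$. Its solution is therefore, for a.e. $s\in I$,

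$$
k(t,s)=e^{-\mu t}k_0(s-\lambda t)+e^{-\mu s/\lambda}\,u\Big(t-\frac s\lambda,0\Big)+\int_0^te^{-\mu r}u(t-r,s-\lambda r)\,dr. \tag{3}
$$

The three terms are what remains of the initial goods, of goods bought new, and of goods bought used. For $u\in\mathcal W$ and each $t$ they belong to $L^2$, the last by Minkowski's inequality. We take (3) as the meaning of (1). It coincides with the mild solution of [BG], as checked in the Appendix.

## 4 The reward functional and the value function

A unit of vintage $s$ earns, over its remaining life, the discounted return

$$
\bar\alpha(s)=\int_0^\infty e^{-(\rho+\mu)r}\alpha(s+\lambda r)\,dr=\frac1\lambda\int_s^{\bar s}e^{-\frac{\rho+\mu}{\lambda}(\sigma-s)}\alpha(\sigma)\,d\sigma\ \ge 0. \tag{4}
$$

The first expression and Minkowski's inequality give $\bar\alpha\in L^2$. By Cauchy–Schwarz, the second is at most a constant times $\|\alpha\|_{L^2(s,\bar s)}$. Differentiating it, we conclude that $\bar\alpha$ is a bounded element of $H^1$ with

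$$
\lambda\bar\alpha'=(\rho+\mu)\bar\alpha-\alpha,\qquad \lim_{s\to\bar s}\bar\alpha(s)=0. \tag{5}
$$

To a profile $p$ we associate the profile

$$
U_p(0)=\frac{\lambda p(0)}{2\beta_0},\qquad U_p(s)=\frac{p(s)-q(s)}{2\beta(s)}\quad(s\in I). \tag{6}
$$

Completing the square gives, for every profile $f$,

$$
F(f,p):=\lambda p(0)f(0)+\langle p-q,f\rangle-C(f)=C(U_p)-C(f-U_p). \tag{7}
$$

Put $u^*=U_{\bar\alpha}$ and $g=(\bar\alpha-q)/(2\beta)\in H^1$. Thus $u^*=g$ except possibly at $s=0$.

**Theorem 4.1** *Let Assumption 2.1 hold and put $v(k_0)=\langle\bar\alpha,k_0\rangle+C(u^*)/\rho$.*

*(i) For every $u\in\mathcal W$ the integral (2) converges absolutely, and*

$$
J(k_0;u)=v(k_0)-N(u-u^*). \tag{8}
$$

*Hence $v$ is the value function, and $u^*$ is the unique optimal control in $\mathcal W$ and in every subclass containing $u^*$.*

*(ii) Let $\mathcal V\subset\mathcal W$ consist of controls continuous in $s\in[0,\bar s)$ and contain every $H^1$ profile. Then $\sup_{\mathcal V}J=v(k_0)$. The supremum is attained if and only if*

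$$
\frac{\lambda\bar\alpha(0)}{2\beta_0}=\frac{\bar\alpha(0)-q(0)}{2\beta(0)}, \tag{9}
$$

*and then only by $u^*$.*

**Proof.** (i) Multiply (3) by $e^{-\rho t}\alpha(s)$ and integrate over $t,s>0$. In the three terms substitute, respectively,

$$
(t,s)=(r,\ \sigma+\lambda r),\qquad (t,s)=(\tau+r,\ \lambda r),\qquad (t,s)=(\tau+r,\ \sigma+\lambda r),
$$

the last at fixed $r$. The Jacobians are $1$, $\lambda$ and $1$. In each term the integral over $r>0$ is the first integral in (4), so

$$
\int_0^\infty e^{-\rho t}\langle\alpha,k(t)\rangle\,dt=\langle\bar\alpha,k_0\rangle+\int_0^\infty e^{-\rho\tau}\big[\lambda\bar\alpha(0)u(\tau,0)+\langle\bar\alpha,u(\tau)\rangle\big]d\tau. \tag{10}
$$

For the data $|k_0|,|u|$ this computation is valid by Tonelli's theorem, and the result is finite by Cauchy–Schwarz. Fubini's theorem then justifies it for $k_0,u$. The cost terms in (2) are also absolutely integrable, since $q\in L^2$ and $N(u)<\infty$. Subtracting them from (10) gives

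$$
J(k_0;u)=\langle\bar\alpha,k_0\rangle+\int_0^\infty e^{-\rho t}F(u(t),\bar\alpha)\,dt,
$$

which is (8) by (7).

(ii) Let $d=u^*(0)-g(0)$, so that (9) says $d=0$. The profiles $f_n(s)=g(s)+de^{-ns}$ lie in $H^1$ and agree with $u^*$ at $0$. Hence

$$
C(f_n-u^*)\le\frac{d^2\sup\beta}{2n}\longrightarrow0, \tag{11}
$$

and (8) gives $\sup_{\mathcal V}J=v(k_0)$. A maximizer $u\in\mathcal V$ must therefore have $N(u-u^*)=0$. For a.e. $t$ it satisfies $u(t,0)=u^*(0)$ and $u(t,\cdot)=g$ a.e., so continuity forces $d=0$. Conversely, if $d=0$ then $u^*=g\in\mathcal V$. ∎

In the substitutions, $\tau$ is the date of a purchase, $\sigma$ is the vintage bought, and $r$ is the time since purchase. Identity (10) credits each revenue to the purchase that generates it.

**Remark 4.2** Policies of infinite cost do not help the firm. Suppose that $N_T=N(u\mathbf 1_{t<T})$ is finite for each $T$ and tends to infinity. By (10), applied to $|k_0|$ and $|u|\mathbf 1_{t<T}$, the profit up to time $T$ is at most $c+c\sqrt{N_T}-N_T$ for a constant $c$. This tends to $-\infty$.

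**Remark 4.3** Under the irreversibility constraint $u\ge0$, minimizing $N(u-u^*)$ pointwise gives the unique optimum $\max(u^*,0)$.

## 5 Optimality conditions, long run equilibrium and the turnpike property

The Hamiltonian is $H_0(p)=\sup_{f\in H^1}F(f,p)$. Purely as notation, write $A^*p=\lambda p'-\mu p$ on the set $D(A^*)$ of those $p\in H^1$ that tend to $0$ at $\bar s$. The *adjoint equation* is $\dot p=(\rho-A^*)p-\alpha$. A mild solution is a map $p:[0,\infty)\to L^2$ satisfying its integrated form

$$
p(t,s)=e^{-(\rho+\mu)h}p(t+h,s+\lambda h)+\int_0^he^{-(\rho+\mu)r}\alpha(s+\lambda r)\,dr\qquad(t,h\ge0). \tag{12}
$$

The *transversality condition* is $e^{-\rho t}\|p(t)\|\to0$ as $t\to\infty$. The *Hamiltonian system* consists of (12), with $p(t)\in H^1$, together with (3) for $u(t)=U_{p(t)}$.

For $s\in[0,\bar s)$ define

$$
k_\infty(s)=e^{-\mu s/\lambda}u^*(0)+\int_0^\infty e^{-\mu r}g(s-\lambda r)\,dr=e^{-\mu s/\lambda}\Big[u^*(0)+\frac1\lambda\int_0^se^{\mu\sigma/\lambda}g(\sigma)\,d\sigma\Big]. \tag{13}
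$$

The first expression and Minkowski's inequality give $k_\infty\in L^2$.

**Theorem 5.1** *Let Assumption 2.1 hold and let $k^*$ be the state generated by $u^*$.*

*(i) The constant $p^*\equiv\bar\alpha\in D(A^*)$ solves the adjoint equation, and it is the only mild solution satisfying transversality. For every $k\in L^2$, in particular for $k=k^*(t)$,*

$$
F(u^*,p^*)=H_0(p^*),\qquad Dv(k)=p^*,\qquad \rho v(k)=\langle k,A^*p^*\rangle+H_0(p^*)+\langle\alpha,k\rangle .
$$

*(ii) The Hamiltonian system with initial stock $k_0$ has exactly one solution satisfying transversality, namely $(k^*,p^*)$. Moreover,*

$$
k^*(t,s)=k_\infty(s)+e^{-\mu t}(k_0-k_\infty)(s-\lambda t). \tag{14}
$$

*(iii) The only stationary solution of the system is $(k_\infty,\bar\alpha)$, and $\|k^*(t)-k_\infty\|\le e^{-\mu t}\|k_0-k_\infty\|$.*

**Proof.** (i) Relations (5) say that $\bar\alpha\in D(A^*)$ and $\rho\bar\alpha=A^*\bar\alpha+\alpha$. Splitting the first integral in (4) at $r=h$ shows that $\bar\alpha$ satisfies (12). Conversely, let $h\to\infty$ in (12). The first term has norm at most $e^{-\rho h}\|p(t+h)\|$, which tends to $0$ under transversality. The second tends to $\bar\alpha$ in $L^2$. So $p(t)=\bar\alpha$.

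By (7) and (11), $H_0(\bar\alpha)=C(u^*)=F(u^*,\bar\alpha)$. The other two equalities follow from $v(k)=\langle\bar\alpha,k\rangle+C(u^*)/\rho$ and $\rho\bar\alpha=A^*\bar\alpha+\alpha$.

(ii) By (i) the costate is $\bar\alpha$, so the control is $u^*$ and the state is $k^*$. Splitting the first integral in (13) at $r=t$ gives

$$
k_\infty(s)=e^{-\mu t}k_\infty(s-\lambda t)+e^{-\mu s/\lambda}u^*(0)\mathbf 1_{s<\lambda t}+\int_0^te^{-\mu r}g(s-\lambda r)\,dr .
$$

Subtracting this from (3) with $u=u^*$ gives (14).

(iii) The estimate follows from (14), and so does the stationarity of $k_\infty$. A constant costate satisfies transversality, so every stationary solution is of the form (ii). Its stock is constant and converges to $k_\infty$, hence equals $k_\infty$. ∎

The turnpike property is not needed below, but it comes from the same computation.

**Proposition 5.2** *Let Assumption 2.1 hold and truncate (2) at $T<\infty$. The unique optimal control of finite cost is $U_{p_T(t)}$, where*

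$$
p_T(t,s)=\bar\alpha(s)-e^{-(\rho+\mu)(T-t)}\,\bar\alpha\big(s+\lambda(T-t)\big).
$$

*If $k_T$ is the corresponding state, then for a constant $c$ independent of $t$, $T$ and $k_0$,*

$$
\|k_T(t)-k^*(t)\|+\|p_T(t)-\bar\alpha\|\le c\,e^{-(\rho+\mu)(T-t)},\qquad 0\le t\le T .
$$

**Proof.** In the proof of (10), $r$ now ranges over $(0,T-\tau)$, with $\tau=0$ for the initial stock. This replaces $\bar\alpha$ by $p_T(\tau)$, and (7) gives the optimal control.

Put $\delta=e^{-(\rho+\mu)(T-t)}$. Then $\|p_T(t)-\bar\alpha\|\le\delta\|\bar\alpha\|$. Since $\bar\alpha$ is bounded and square integrable, $w(\tau)=U_{p_T(\tau)}-u^*$ satisfies $|w(\tau,0)|+\|w(\tau)\|\le c_1\delta$ for $\tau\le t$, with $c_1$ depending only on the coefficients. By (3),

$$
\|k_T(t)-k^*(t)\|\le c_1\delta\Big(\sqrt{\lambda/(2\mu)}+1/\mu\Big).\qquad∎
$$

By Theorem 5.1(iii), the finite horizon path is therefore exponentially close to $(k_\infty,\bar\alpha)$ away from both ends of $[0,T]$.

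## 6 The shape of the long run equilibrium

The second expression in (13) gives

$$
\lambda k_\infty'+\mu k_\infty=g,\qquad k_\infty(0)=u^*(0)\ge0. \tag{15}
$$

Hence $k_\infty$ and $k_\infty'$ belong to $H^1$, and

$$
k_\infty'(0^+)=\frac{\bar\alpha(0)-q(0)}{2\lambda\beta(0)}-\frac{\mu\bar\alpha(0)}{2\beta_0}.
$$

**Theorem 6.1** *Let Assumption 2.1 hold and let $u^*$ be nonincreasing on $I$.*

*(i) If $k_\infty'(0^+)\le0$, then $k_\infty'\le0$ on $I$.*

*(ii) If $k_\infty'(0^+)>0$, there is $s_0\in I$ such that $k_\infty'>0$ on $(0,s_0)$, $k_\infty'(s_0)=0$, and $k_\infty'\le0$ on $(s_0,\bar s)$.*

**Proof.** Put $z=e^{\mu s/\lambda}k_\infty'$. Differentiating (15) gives $\lambda z'=e^{\mu s/\lambda}g'\le0$ a.e., so the locally absolutely continuous function $z$ is nonincreasing. This proves (i). It also proves (ii), with $s_0$ the first zero of $z$, unless $z>0$ throughout $I$.

In that case $k_\infty$ increases strictly from $k_\infty(0)\ge0$. Fix $s_1\in I$. By (15), $g\ge\mu k_\infty(s_1)>0$ on $[s_1,\bar s)$. But $q\ge0$ gives $g\le\bar\alpha/(2\epsilon)$, which tends to $0$ at $\bar s$ by (5). This is a contradiction. ∎

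Under these hypotheses, diffusion occurs exactly when $\beta_0(\bar\alpha(0)-q(0))>\lambda\mu\beta(0)\bar\alpha(0)$. This is the criterion of [BG]: the new technology is profitable, but adopting it immediately is expensive.

## 7 Conclusions

With linear revenue and quadratic costs, the vintage capital problem is the problem of finding the admissible policy nearest to $u^*$. The compatibility condition (9) says that $u^*$ is itself continuous. When investment is nonincreasing over positive vintages, the shape of the equilibrium is governed by the monotonicity of $e^{\mu s/\lambda}k_\infty'$.

Linearity of the revenue is essential to this argument. With concave revenue the return on a good depends on the whole path of the stock, and further tools such as those of [Faggian et al., 2019] are needed.

## A Appendix

**Agreement of the definitions.** The hypotheses of [BG] include bounded $H^2$ coefficients, $\alpha,q\ge0$ and $\beta\ge\epsilon$. These imply Assumption 2.1.

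Let $[S(t)f](s)=e^{-\mu t}f(s-\lambda t)$ and $w_0(s)=e^{-\mu s/\lambda}$. Let $Af=-\lambda f'-\mu f$ for $f\in H^1$ with $f(0)=0$. The mild solution in [BG, (7)] is

$$
k(t)=S(t)k_0-AW+\int_0^tS(t-\tau)u(\tau)\,d\tau,\qquad W=\int_0^tu(\tau,0)\,S(t-\tau)w_0\,d\tau .
$$

Its first and third terms are those of (3). Since $S(r)w_0=w_0\mathbf 1_{s\ge\lambda r}$, we have

$$
W(s)=w_0(s)\int_{t-s/\lambda}^tu(\tau,0)\,d\tau .
$$

Thus $W\in H^1$, $W(0)=0$, and $-AW(s)=w_0(s)u(t-s/\lambda,0)$. This is the second term of (3).

The adjoint of $S(h)$ is $f\mapsto e^{-\mu h}f(\cdot+\lambda h)$, so (12) is the variation of constants formula for the adjoint equation. For $p\in D(A^*)$ we have

$$
-\langle w_0,A^*p\rangle=-\lambda\int_I(w_0p)'\,ds=\lambda p(0).
$$

Hence $F$ and $H_0$ are the functions $F_0$ and $H_0$ of [BG, (11)–(12)].

**Corrections to the printed statements.**

1. The classes $\mathcal U$ and $\overline{\mathcal U}$ of [BG] require membership in $H^1(0,\infty)$ with respect to time. Taken literally, this excludes every nonzero time-independent control, so we read the requirement with the weight $e^{-\rho t}$. Then Theorem 4.1(ii) applies to $\mathcal U$. Theorem 4.1(i) applies to the controls of finite cost in $\overline{\mathcal U}$, which include $u^*$.

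2. There are misprints, mainly of sign, in parts (ii) and (iv) of their Theorem 5.1, in the boundary term of their system (21), and in the last term of their formula for $k^*$. Our Theorem 5.1 gives the versions consistent with their equations (7), (10), (17) and (18).

3. Their Theorem 5.2 asserts that both components of the equilibrium are positive. We always have $\bar\alpha\ge0$. However, $k_\infty\ge0$ holds exactly when the bracket in (13) is nonnegative, for instance when $\bar\alpha\ge q$. For a counterexample take $\bar s=\lambda=\mu=\rho=1$, $\beta\equiv1$, $\alpha(s)=1-s$ and $q\equiv\bar\alpha(0)$. Their Assumptions 4.1 and 6.1 hold. Since $\bar\alpha$ is strictly decreasing, $g<0$ on $I$. As $\beta_0\to\infty$, $g$ is unchanged and $u^*(0)\to0$. So $k_\infty(1/2)<0$ for large $\beta_0$.

4. Their Proposition 5.3 gives $k_\infty$ as the limit of $k_T(t)$ when $T\to\infty$ with $t>0$ fixed. By Proposition 5.2 this limit is $k^*(t)$, which in general differs from $k_\infty$ by (14).
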